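# Optimal No-Φ-Regret Learning: The Exact Rate for Every Set of Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Jafari, and Marks proved that a no-Φ-regret learning algorithm exists for every finite set Φ of action transformations. This paper determines how well such an algorithm can do. The minimax Φ-regret after $T$ rounds is shown to be $(c(\Phi)+o(1))\sqrt T$, and an exact variational formula for $c(\Phi)$ is given. The result holds for every finite Φ when regret is measured on mixed strategies, and for every finite Φ with a single closed class when regret is measured on sampled actions.

The proof shows that one scheme is universal: weight the transformations according to their regrets, and play a fixed point of the weighted average. With suitable weights, this scheme is asymptotically optimal among all learning algorithms, leading constant included.

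The formula is evaluated, up to logarithmic factors, for every set between external and swap regret, and for deviations along the edges of a graph. The answers are a Natarajan dimension, a concave program over circulations, and a vertex cover number. In general, approximating $c(\Phi)$ within a polynomial factor is shown to be NP-hard.

**Keywords** no-regret learning algorithms, minimax regret, fixed points

## 1. Introduction

Consider an agent who repeatedly chooses among $N$ actions. An action transformation $\phi$ recommends a replacement for each action. The agent's regret for $\phi$ is the additional reward it would have earned by following these recommendations, and its Φ-regret is the largest such regret over a set Φ. External, internal, and swap regret correspond to three choices of Φ.

Greenwald, Jafari, and Marks [18] showed that the average Φ-regret can be driven to zero for every finite Φ. They also showed that this average is exactly the amount by which the empirical distribution of play violates the agent's Φ-equilibrium constraints. The minimax Φ-regret is therefore the fastest rate at which an agent can guarantee its share of convergence to equilibrium.

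This rate has been studied one set at a time, and for arbitrary Φ the available results are upper bounds. The usual one, $O(\sqrt{T\ln|\Phi|})$, comes from running an external-regret learner over Φ and playing a fixed point of its output [16, 27]. That analysis treats the fixed point as if an adversary had chosen it. In fact the fixed point is tied to the learner's weights, and we will see that ignoring this can cost an exponential factor in the dependence on $N$. Two questions arise. What is the optimal rate for a given Φ? And is anything lost by playing fixed points?

We answer both questions for long horizons. Our main theorem states that the minimax Φ-regret, divided by $\sqrt T$, converges. The limit is the infimum of the heights of what we call *certificates*. A certificate is a concave function on the mixtures of Φ whose curvature at each mixture compensates for the noise in the regret vector *at a fixed point of that mixture*. Every certificate yields a fixed-point algorithm. Conversely, and this is the harder direction, the performance of the best learning algorithm of any kind can be matched by a certificate.

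To our knowledge, the existence of the limit is new for internal and swap regret with a general number of actions. The theorem also covers linear deviations on polytopes, such as those studied in extensive-form games.

The plan of the paper is as follows. Section 2 defines certificates and states the main theorem, and Sections 3 and 4 prove its two directions. Section 5 computes the constant for several families. Section 6 determines when the constant vanishes and shows that it is hard to approximate. Section 7 discusses earlier work.

## 2. Minimax Φ-Regret

We begin with the regret game, then record two facts about fixed points, and finally define the constant $c(\Phi)$.

### 2.1 The Regret Game

Let $A$ be a set of $N\ge2$ actions. We identify an action transformation $\phi:A\to\Delta(A)$ with its stochastic matrix. Mixed strategies are row vectors, and $\delta_a$ is the point mass at $a$. Let Φ be a list of $m\ge2$ transformations. We write $\Phi_{\rm SWAP}$ for the set of all maps $A\to A$, and $\Phi_{\rm EXT}$ for the constant maps.

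The opponents' joint action is summarized by a reward vector $r$ in a compact set $L\subseteq[-1,1]^A$ with $L=-L$. Unless stated otherwise, $L$ is the whole cube, which is the worst case over all games. For $x\in\Delta(A)$, let
$$\rho(x,r)=\big(x(\phi-I)r\big)_{\phi\in\Phi}\in[-2,2]^\Phi .$$
Round $t$ has three steps:

1. the agent announces a mixed strategy $q_t$;
2. the opponent, who knows $q_t$ and the past, selects $r_t\in L$;
3. an action $a_t\sim q_t$ is drawn, and $a_t$ and $r_t$ are revealed.

The regret vector of the round is $z_t=\rho(q_t,r_t)$ for *distribution regret*, and $z_t=\rho(\delta_{a_t},r_t)$ for *action regret*. The *minimax Φ-regret* $R_T$ is the least bound on $\mathbb E\max_\phi\sum_{t\le T}z_t(\phi)$ that the agent can guarantee. By backward induction, $R_T=V_T(0)$, where
$$V_0(X)=\max_\phi X_\phi,\qquad V_{t+1}(X)=\inf_{q}\sup_{r\in L}\mathbb E\,V_t(X+z).\tag{1}$$

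To treat both kinds of regret together, we use a *noise matrix* $Z(q,r)$. For distribution regret it has the single column $\rho(q,r)$. For action regret it has the columns $\sqrt{q(a)}\,\rho(\delta_a,r)$, for $a\in A$. In both cases $\mathbb E\,zz^\top=ZZ^\top$.

### 2.2 Fixed Points

Write $\Delta=\Delta(\Phi)$. Let $\Delta^\circ$ be its relative interior, and let $\Delta_0=\{v\in\mathbb R^\Phi:\sum_\phi v_\phi=0\}$. For $y\in\mathbb R^\Phi$, put $M(y)=\sum_\phi y_\phi\phi$. For $w\in\Delta$ and $v\in\Delta_0$,
$$w\cdot\rho(x,r)=x(M(w)-I)r,\qquad v\cdot\rho(x,r)=xM(v)r.\tag{2}$$
Let $\mathrm{Fix}(w)$ be the set of stationary distributions of $M(w)$.

All the chains $M(w)$ with $w\in\Delta^\circ$ have the same support, and hence the same closed communicating classes. We call these the *closed classes* of Φ. The set $\mathrm{Fix}(w)$ is the convex hull of the stationary distributions $\pi_j(w)$ of these classes.

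**Definition 1 (Regular Problem)** *A regret problem is regular in either of the following cases:*

- *(D) it concerns distribution regret, and every $\phi\in\Phi$ maps the span of $L\cup\{\mathbf 1\}$ into itself;*
- *(A) it concerns action regret, $L=[-1,1]^A$, and Φ has exactly one closed class.*

When $L$ is the cube, case (D) includes every Φ. It also includes the setting in which $A$ is the vertex set of a polytope, $L$ consists of the affine functions bounded by 1, and Φ is induced by affine self-maps of the polytope. Case (A) includes external, internal, and swap regret.

The next lemma is proved in Appendix A.

**Lemma 2** *Given a regular problem and $w,w'\in\Delta^\circ$:*

*(i) if $\lambda^{-1}\le w'_\phi/w_\phi\le\lambda$ for all $\phi$, then $\lambda^{-2N}\pi_j(w)\le\pi_j(w')\le\lambda^{2N}\pi_j(w)$ entrywise;*

*(ii) if $q(M(w)-I)r=0$ for all $r\in L$, then some $\pi\in\mathrm{Fix}(w)$ satisfies $Z(\pi,\cdot)=Z(q,\cdot)$.*

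### 2.3 Certificates

Let $\|v\|_w^2=\sum_\phi v_\phi^2/w_\phi^2$. A *potential* is a continuous concave function $W:\Delta\to\mathbb R$ that is $C^3$ on $\Delta^\circ$ and satisfies, for some constant $K$,
$$|D^3W(w)[v,v,v]|\le K\|v\|_w^3\qquad(w\in\Delta^\circ,\ v\in\Delta_0).\tag{3}$$
The entropy of $w$ is a potential. So is the entropy of any row of $M(w)$, because $|M(v)_{ab}|\le M(w)_{ab}\|v\|_w$.

A *test matrix* is a matrix $U$ of the same shape as $Z$ whose columns $U_i$ lie in $\Delta_0$. For a quadratic form $H$, we write $H[v]=v^\top Hv$ and $H[U]=\sum_iH[U_i]$. Unmarked norms and inner products are Euclidean.

**Definition 3 (Certificate)** *A certificate is a positive potential $W$ with the following property. For every $w\in\Delta^\circ$, there exists $\pi\in\mathrm{Fix}(w)$ such that, with $H_w=-D^2W(w)$,*
$$\langle U,Z(\pi,r)\rangle^2\le W(w)\,H_w[U]\tag{4}$$
*for all $r\in L$ and all test matrices $U$. We define*
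$$c(\Phi)=\inf\{\max W: W\text{ is a certificate}\}.$$

We write $c^{\rm dist}$ or $c^{\rm act}$ when the kind of regret matters. Optimizing over the scale of $U$ shows that Equation 4 is equivalent to
$$2\langle U,Z(\pi,r)\rangle-H_w[U]\le W(w)\quad\text{for all }r,U.\tag{5}$$
For distribution regret on the cube, it is simply
$$\|\pi M(v)\|_1^2\le W(w)\,H_w[v]\quad\text{for all }v\in\Delta_0.\tag{6}$$
In words, $W$ must be curved in a direction $v$ only to the extent that changing the mixture in that direction displaces the current fixed point.

**Theorem 4 (Exact Rate)** *Given a regular problem,*
$$\lim_{T\to\infty}R_T/\sqrt T=c(\Phi).$$
*Moreover, for every $\epsilon>0$, there is a certificate with which the fixed-point algorithm of Section 3 has expected Φ-regret at most $(c(\Phi)+\epsilon)\sqrt T$ for all large $T$.*

For example, for external regret with two actions, Equation 6 reads $-WW''\ge4$ on $(0,1)$. Equality holds when $W(w)$ is twice the standard normal density at its $w$-quantile. The maximum of this function, $\sqrt{2/\pi}$, is Cover's constant [10] for rewards in $[-1,1]$.

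## 3. Existence of Optimal No-Φ-Regret Learning Algorithms

Algorithm 1 turns a certificate into a learning rule. As in [18], it converts cumulative regrets into weights and plays a fixed point of the weighted transformation. The logarithmic barrier stabilizes the weights near the boundary of $\Delta$, a device borrowed from [8].

---

**Algorithm 1** Fixed-Point Learning $(\Phi,W,T)$

1. initialize $X_0=0$ and $\beta=350+14\sqrt K\,T^{1/4}$
2. **for** $t=1,\dots,T$ **do**
3. &emsp;let $w_t$ maximize $w\cdot X_{t-1}+\sqrt{T-t+1}\;W(w)+\beta\sum_\phi\ln w_\phi$ over $\Delta^\circ$
4. &emsp;play a fixed point $q_t\in\mathrm{Fix}(w_t)$ that satisfies Equation 4
5. &emsp;observe $r_t$, and set $X_t=X_{t-1}+z_t$
6. **end for**

---

**Theorem 5 (Sufficiency)** *Given a certificate $W$, the expected Φ-regret of Algorithm 1 is at most*
$$(\sqrt T+1)\max W+\beta m\ln(mT)+4=\sqrt T\max W+O(T^{1/4}\ln T).$$

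**Proof** Let $\Omega_s(w)=\sqrt s\,W(w)+\beta\sum_\phi\ln w_\phi$ and $\Psi_s(X)=\max_w\{w\cdot X+\Omega_s(w)\}$. Fix a round $t$, and write $s=T-t+1$, $w=w_t$, and $X=X_{t-1}$. By first-order optimality of $w$,
$$\Psi_s(X+z)=\Psi_s(X)+w\cdot z+\max_v\{v\cdot z-b(v)\},\tag{7}$$
where $b(v)=\Omega_s(w)+D\Omega_s(w)[v]-\Omega_s(w+v)$ and $w+v$ ranges over $\Delta^\circ$.

Suppose that $\|v\|_w\le16/\beta$. On the segment from $w$ to $w+v$, the local norm of $v$ is at most $2\|v\|_w$. By Equation 3 and the choice of $\beta$, the third-order Taylor remainder of $\Omega_s$ is at most
$$\tfrac43(\sqrt sK+2\beta)\|v\|_w^3\le\tfrac\beta4\|v\|_w^2 .$$
The barrier contributes $\frac\beta2\|v\|_w^2$ to the second-order term of $b$. Hence
$$b(v)\ge\tfrac{\sqrt s}2H_w[v]+\tfrac\beta4\|v\|_w^2.\tag{8}$$

On the sphere $\|v\|_w=16/\beta$, we have $v\cdot z\le2\|v\|_1\le32/\beta$ and $b(v)\ge64/\beta$. The objective in Equation 7 is therefore negative on this sphere. It is concave and vanishes at the origin, so its maximizer $v(z)$ lies inside the sphere, where Equation 8 applies.

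For distribution regret, let $U=v(z)$. For action regret, let $U$ have the columns $\sqrt{q_t(a)}\,v(\rho(\delta_a,r_t))$. Condition on the past and on $r_t$. Since $q_t$ is a fixed point, $\mathbb E\,w\cdot z_t=0$. Equations 7, 8, and 4 now give
$$\mathbb E\,\Psi_s(X_t)-\Psi_s(X)\le\langle U,Z(q_t,r_t)\rangle-\tfrac{\sqrt s}2H_w[U]\le\frac{W(w)}{2\sqrt s}.$$
Also, $\Psi_{s+1}(X)\ge\Psi_s(X)+W(w)/(2\sqrt{s+1})$. Therefore
$$\mathbb E\,\Psi_s(X_t)\le\Psi_{s+1}(X_{t-1})+\Big(\frac1{2\sqrt s}-\frac1{2\sqrt{s+1}}\Big)\max W .$$
Summing over the rounds yields
$$\mathbb E\,\Psi_1(X_T)\le\Psi_{T+1}(0)+\tfrac12\max W\le(\sqrt T+1)\max W.$$

Finally, evaluate the objective of $\Psi_1(X_T)$ at the mixture that puts weight $1-1/T$ on $\phi$ and spreads the rest uniformly. This gives $\Psi_1(X_T)\ge X_T(\phi)-4-\beta m\ln(mT)$ for every $\phi$. ∎

Up to a factor of two, certificates can be replaced by a simpler kind of regularizer.

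**Lemma 6** *Call a potential $\psi\ge0$ admissible if, for every $w\in\Delta^\circ$, some $\pi\in\mathrm{Fix}(w)$ satisfies $\langle U,Z(\pi,r)\rangle^2\le-D^2\psi(w)[U]$ for all $r$ and $U$. Let $\Gamma$ be the infimum of $\max\psi$ over admissible $\psi$. Then $\sqrt\Gamma\le c(\Phi)\le2\sqrt\Gamma$. In particular, $c(\Phi)\le4\sqrt{\ln m}$.*

**Proof** If $\psi$ is admissible and $\gamma>\max\psi$, then $(\psi+\gamma)/\sqrt\gamma$ is a certificate with maximum at most $2\sqrt\gamma$. If $W$ is a certificate, then $W\cdot\max W$ is admissible.

For the last claim, note that $\sum_i\|Z_i\|_\infty^2\le4$ and $\|v\|_1^2\le\sum_\phi v_\phi^2/w_\phi$. By the Cauchy–Schwarz inequality, four times the entropy of $w$ is admissible. ∎

## 4. The Power of Fixed Points

We now show that no learning algorithm improves on the best certificate. Together with Theorem 5, this proves Theorem 4.

**Theorem 7 (Necessity)** *Given a regular problem, let $c_-=\liminf_T R_T/\sqrt T$. For every $\epsilon>0$, there exists a certificate $W$ with $\max W\le c_-+\epsilon$.*

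The proof consists of three lemmas. The first extracts a concave function from the value of the game. The second shows that this function satisfies Equation 5 wherever it has a Hessian. The third smooths it.

For $w\in\Delta$, define
$$W_t(w)=\inf_{X\in\mathbb R^\Phi}\{V_t(X)-w\cdot X\}.$$
We use the following consequence of Equation 1. Fix $w$. Suppose that, for each $q$, we specify a random reward $r$, independent of the sampled action, and a random point $w'\in\Delta$ with $\mathbb E\,w'=w$. The point $w'$ may depend on $z$. Then
$$W_{t+1}(w)\ge\inf_q\mathbb E\,[W_t(w')+w'\cdot z].\tag{9}$$
Indeed, $V_t(X+z)\ge W_t(w')+w'\cdot(X+z)$, and $\mathbb E\,w'\cdot X=w\cdot X$. This argument does not require $V_t$ to be convex.

**Lemma 8** *The function $F=\liminf_tW_t/\sqrt t$ is concave on $\Delta^\circ$ and satisfies $0\le F\le c_-$. Moreover, $W_t/\sqrt t\ge F-o(1)$ uniformly on compact subsets of $\Delta^\circ$.*

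**Proof** Each $W_t$ is concave, and $W_0=0$. Equation 9, applied with $w'=w$ and a reward of uniformly random sign, gives $W_{t+1}\ge W_t$. Taking $X=0$ gives $W_t\le R_t$, which is $O(\sqrt t)$ by Theorem 5 and Lemma 6.

The functions $\inf_{s\ge t}W_s/\sqrt s$ are therefore finite and concave, and they increase to $F$. They and $F$ are continuous on $\Delta^\circ$, so Dini's theorem gives uniform convergence on compact sets. ∎

**Lemma 9** *If $F$ has a second-order Taylor expansion at $w_0\in\Delta^\circ$ with Hessian $-H_0$, then there exists $\pi\in\mathrm{Fix}(w_0)$ such that*
$$2\langle U,Z(\pi,r)\rangle-H_0[U]\le F(w_0)\quad\text{for all }r,U.$$

**Proof** Fix $\eta>0$, and let $H=H_0+\eta I$, which is positive definite on $\Delta_0$. Let $J$ be the orthogonal projection onto $\Delta_0$ followed by $H^{-1}$. Define the continuous functions
$$g(q)=\max_{r}\mathbb E\,z^\top Jz=\max_r\sup_U\{2\langle U,Z(q,r)\rangle-H[U]\},$$
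$$h(q,w)=\max_r\,q(M(w)-I)r .$$
It suffices to prove that $g(\pi)\le F(w_0)$ for some $\pi\in\mathrm{Fix}(w_0)$. We can then let $\eta\to0$ along a sequence on which $\pi$ converges. Suppose instead that $g\ge F(w_0)+3\theta$ on $\mathrm{Fix}(w_0)$, for some $\theta>0$.

The set $\{q:g(q)\le F(w_0)+2\theta\}$ is compact. By Lemma 2(ii) and the symmetry of $L$, the function $h(\cdot,w_0)$ is positive on it. Hence there exist $\sigma>0$ and a closed ball $B\subset\Delta^\circ$, with center $w_0$ and radius $\delta$, such that for every $q$ and every $w\in B$,
$$g(q)\ge F(w_0)+2\theta\qquad\text{or}\qquad h(q,w)\ge\sigma .$$
Let
$$Q(w)=F(w_0)+DF(w_0)[w-w_0]-\tfrac12H[w-w_0].$$
After shrinking $\delta$, we have $F-Q\ge\frac\eta4\|w-w_0\|^2$ and $Q\le F(w_0)+\theta$ on $B$. Put $\mu_t=\min_B(W_t-\sqrt t\,Q)$.

Let $t$ be large and $\|w-w_0\|\le\delta/2$. We respond to each $q$ as follows.

*Case 1:* $g(q)\ge F(w_0)+2\theta$. Multiply a reward attaining $g(q)$ by a uniformly random sign, and set $w'=w+Jz/\sqrt t$. Then $w'\in B$, $\mathbb E\,z=0$, and $\mathbb E\,w'=w$. Since $H[Jz]=z^\top Jz$,
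$$\mathbb E\,[\sqrt t\,Q(w')+w'\cdot z]=\sqrt t\,Q(w)+\frac{g(q)}{2\sqrt t}.$$

*Case 2:* $h(q,w)\ge\sigma$. Use a reward attaining $h(q,w)$, and set $w'=w$. The same expectation is then at least $\sqrt t\,Q(w)+\sigma$.

For large $t$, Equation 9 therefore gives
$$W_{t+1}(w)\ge\mu_t+\sqrt t\,Q(w)+\frac{F(w_0)+2\theta}{2\sqrt t}\ge\mu_t+\sqrt{t+1}\,Q(w)+\frac{\theta}{2\sqrt t}.$$
On the rest of $B$ we have $F-Q\ge\eta\delta^2/16$. There, Lemma 8 gives $W_{t+1}-\sqrt{t+1}\,Q\ge\sqrt{t+1}\,\eta\delta^2/32$ for large $t$.

With $\theta'=\min\{\theta,\eta\delta^2/32\}$, these two bounds imply
$$\mu_{t+1}-\theta'\sqrt{t+1}\ge\min\{\mu_t-\theta'\sqrt t,\ 0\}$$
for all large $t$. Thus $\mu_t\ge\theta'\sqrt t-O(1)$. Evaluating at $w_0$ gives $F(w_0)\ge Q(w_0)+\theta'=F(w_0)+\theta'$, a contradiction. ∎

It remains to smooth $F$. Ordinary convolution is unsuitable, because fixed points need not be uniformly continuous near the boundary of $\Delta$. By Lemma 2(i), however, they are uniformly stable under multiplicative perturbations of the weights. Such perturbations also preserve concavity.

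**Lemma 10** *For every $\eta>0$, there exists a certificate $W$ with $\max W\le(1+\eta)c_-+2\eta$.*

**Proof** For a positive vector $y$, write $|y|=\sum_\phi y_\phi$ and $\hat y=y/|y|$. Extend $F$ to the positive orthant by $F(y)=|y|F(\hat y)$. The extension is concave. By Alexandrov's theorem [15, Section 6.4], it has a second-order expansion at almost every $y$, with Hessian $-G_y$, say. By homogeneity, it then has one at $\hat y$ as well, with $G_{\hat y}=|y|G_y$ and $G_yy=0$.

Let $\delta\le\min\{\eta,1/2\}$. Let $\xi\in\mathbb R^\Phi$ have independent coordinates with a smooth density supported in $[1-\delta,1+\delta]$. Writing $\circ$ for the coordinatewise product, define
$$F_\delta(w)=\mathbb E\,F(\xi\circ w).$$
This function is concave, and on $\Delta^\circ$ it takes values in $[0,(1+\delta)c_-]$.

In the coordinates $\ln w_\phi$, the function $F_\delta$ is a convolution with a smooth, compactly supported kernel. Its derivatives of order at most three in these coordinates are therefore bounded on $\Delta^\circ$, which gives Equation 3. A bounded concave function on the relative interior of a polytope extends continuously to the polytope [24, Theorem 10.3]. Hence $F_\delta$ is a potential.

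The symmetric second differences of $-F$ are nonnegative, so Fatou's lemma gives
$$-D^2F_\delta(w)[v]\ge\mathbb E\,G_{\xi\circ w}[\xi\circ v].\tag{10}$$

Fix $w\in\Delta^\circ$, and put $y=\xi\circ w$. Almost surely Lemma 9 applies at $\hat y$, and it supplies a fixed point $\pi=\sum_j\lambda_j\pi_j(\hat y)$. Given a test matrix $U$, let $U'$ be the test matrix with columns $\xi\circ U_i-(\xi\cdot U_i)\hat y$. Apply Lemma 9 to $U'/|y|$, and multiply the result by $|y|$:
$$2\langle U',Z(\pi,r)\rangle-G_y[\xi\circ U]\le F(y).$$

The columns of $U$ sum to zero, so $\|U'-U\|\le(1+\sqrt m)\delta\|U\|$. By Lemma 2(i), the point $\pi_\xi=\sum_j\lambda_j\pi_j(w)\in\mathrm{Fix}(w)$ is within $O(\delta)$ of $\pi$. Since $Z$ is bounded and uniformly continuous,
$$2\langle U,Z(\pi_\xi,r)\rangle-G_y[\xi\circ U]\le F(y)+\omega(\delta)\|U\|\quad\text{for all }r,U,\tag{11}$$
where $\omega(\delta)\to0$ as $\delta\to0$, and $\omega$ does not depend on $w$ or $\xi$.

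The points of $\mathrm{Fix}(w)$ that satisfy Equation 11 form a nonempty closed set depending measurably on $\xi$, so we may choose $\pi_\xi$ measurably. Let $\bar\pi=\mathbb E\,\pi_\xi\in\mathrm{Fix}(w)$. Then $\mathbb E\,Z(\pi_\xi,r)=Z(\bar\pi,r)$. In case (D) this holds because $Z$ is linear in its first argument. In case (A) it holds because $\mathrm{Fix}(w)$ is a single point.

Set $W(w)=F_\delta(w)+\eta(2-\|w\|^2)$, a positive potential. Averaging Equation 11 and using Equation 10, we find
$$2\langle U,Z(\bar\pi,r)\rangle-H_w[U]\le F_\delta(w)+\omega(\delta)\|U\|-2\eta\|U\|^2\le F_\delta(w)+\frac{\omega(\delta)^2}{8\eta}.$$
For small $\delta$, the right side is at most $F_\delta(w)+\eta\le W(w)$. This is Equation 5. ∎

Theorem 4 has the following consequence for games. By the identity in the proof of [18, Theorem 11], a player's largest gain from a deviation in Φ, at the empirical distribution of play, is its action regret divided by $T$. In case (A), the best bound on the expectation of this gain that a player can guarantee, over all games and opponents, is therefore $(c^{\rm act}(\Phi)+o(1))/\sqrt T$.

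## 5. Examples of Optimal Rates

Theorem 4 reduces the study of rates to that of concave functions. In this section $L$ is the cube. Table 1 summarizes the results.

| Set of transformations | Regret | $c(\Phi)$, up to logarithmic factors |
|---|---|---|
| $\Phi_{\rm EXT}\subseteq\Phi\subseteq\Phi_{\rm SWAP}$ | action | square root of the Natarajan dimension |
| moves along a strongly connected digraph | action | $\max\sum_a\sqrt{f(a)}$ over unit circulations $f$ |
| moves along a connected graph | distribution | square root of the vertex cover number |

Table 1: Optimal Constants

The lower bounds for action regret rest on a maximum principle. We write $\pi_w$ for the fixed point of $M(w)$ when it is unique.

**Lemma 11** *In case (A), let $w:[-1,1]^d\to\Delta^\circ$ be affine in each coordinate separately. Suppose that there are distinct actions $a_1,\dots,a_d$, a reward $r$, and numbers $\gamma_i>0$ such that, for all $x$ and $i$,*
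$$\sqrt{\pi_{w(x)}(a_i)}\;\big|(M(\partial_iw(x))\,r)(a_i)\big|\ge\gamma_i .$$
*Then $c^{\rm act}(\Phi)\ge\sum_i\gamma_i/\sqrt2$.*

**Proof** Let $W$ be a certificate, and let $E(x)=\sum_i\gamma_i(1-x_i^2)/\sqrt2$. Choose $x$ minimizing $W(w(x))-E(x)$, and let $S=\{i:|x_i|<1\}$. The second-derivative test gives $H_{w(x)}[\partial_iw]\le\sqrt2\gamma_i$ for $i\in S$.

Apply Equation 4 to the test matrix whose column $a_i$ is $\pm\partial_iw$ for $i\in S$, with suitable signs, and whose other columns vanish. This gives
$$\Big(\sum_{i\in S}\gamma_i\Big)^2\le W(w(x))\,\sqrt2\sum_{i\in S}\gamma_i .$$
Hence $W(w(x))\ge\sum_{i\in S}\gamma_i/\sqrt2\ge E(x)$. Since $x$ is a minimizer, $W(w(0))\ge E(0)$. ∎

### 5.1 Between External and Swap Regret

The *Natarajan dimension* of $\Phi\subseteq\Phi_{\rm SWAP}$ is the largest $d$ for which there are distinct actions $a_1,\dots,a_d$, and pairs $a_i^+\ne a_i^-$, such that every $y\in\{\pm1\}^d$ is realized by some $\phi_y\in\Phi$ with $\phi_y(a_i)=a_i^{y_i}$ for all $i$.

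**Theorem 12** *Given $\Phi_{\rm EXT}\subseteq\Phi\subseteq\Phi_{\rm SWAP}$ of Natarajan dimension $d$,*
$$\sqrt d/15\le c^{\rm act}(\Phi)\le7\sqrt{d\ln N}.$$

**Proof** Natarajan's lemma [25, Lemma 29.4] gives $m\le N^{3d}$, so the upper bound follows from Lemma 6.

For the lower bound, let $w(x)$ be the equal mixture of three distributions: the uniform distribution on Φ; the uniform distribution on the constant maps to $a_1,\dots,a_d$; and the law of $\phi_y$ when the $y_i$ are independent with means $x_i$. Then $\pi_{w(x)}(a_i)\ge1/(3d)$.

A random sign vector separates each pair with probability $1/2$. Hence some $r\in\{\pm1\}^A$ has $r(a_i^+)\ne r(a_i^-)$ for at least $d/2$ indices. For these indices, $|(M(\partial_iw)r)(a_i)|=1/3$. Fix the other coordinates at zero, and apply Lemma 11 with $\gamma_i=1/(3\sqrt{3d})$. ∎

### 5.2 Deviations along a Graph

Let $G$ be a loopless directed graph on $A$ with maximum out-degree $k$. Let $\Phi_G$ consist of the maps that send each action to itself or to an out-neighbor. This is the *local swap regret* of Bowling and Zinkevich [7].

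For $w\in\Delta^\circ$, write $M=M(w)$ and $\ell_a=1-M_{aa}$. Let $e_a(w)$ be the entropy of row $a$ of $M$, and let
$$\chi_a[v]=-D^2e_a(w)[v]=\sum_{b:\,M_{ab}>0}M(v)_{ab}^2/M_{ab}.$$
Each row of $M(v)$ sums to zero, so
$$\|\delta_aM(v)\|_1\le2\sum_{b\ne a}|M(v)_{ab}|\le2\sqrt{\ell_a\chi_a[v]}.\tag{12}$$

Let $\mathcal C$ be the convex hull of the uniform distributions on the vertex sets of directed cycles. Equivalently, $\mathcal C$ consists of the vertex throughputs of circulations of total mass one. Define
$$\kappa(G)=\max_{f\in\mathcal C}\sum_a\sqrt{f(a)}.$$

**Theorem 13** *Given a strongly connected directed graph $G$,*
$$\kappa(G)/11\le c^{\rm act}(\Phi_G)\le4\kappa(G)\sqrt{\ln(k+1)}.$$

**Proof** Let $f^*$ attain $\kappa=\kappa(G)$. Every vertex lies on a cycle, and the square root has infinite slope at zero, so $f^*$ is positive. First-order optimality gives $\sum_af(a)/\sqrt{f^*(a)}\le\kappa$ for all $f\in\mathcal C$.

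*Upper bound.* With $\pi=\pi_w$, the numbers $\pi(a)M_{ab}$, for $a\ne b$, form a circulation of mass at most one. Hence $\sum_a\pi(a)\ell_a/\sqrt{f^*(a)}\le\kappa$. By Equation 12 and the Cauchy–Schwarz inequality,
$$\langle U,Z(\pi,r)\rangle^2\le4\Big(\sum_a\sqrt{\pi(a)\ell_a\chi_a[U_a]}\Big)^2\le4\kappa\sum_a\sqrt{f^*(a)}\,\chi_a[U_a].$$
Thus $\psi=4\kappa\sum_a\sqrt{f^*(a)}\,e_a$ is admissible. Its maximum is at most $4\kappa^2\ln(k+1)$, and Lemma 6 applies.

*Lower bound.* Choose a unit circulation that is positive on every edge and has throughput $f\ge f^*/2$. Normalizing its rows gives an irreducible stochastic matrix $P$ with zero diagonal and $fP=f$.

For a uniformly random $r\in\{\pm1\}^A$, we have $\mathbb E[r(a)(r-Pr)(a)]=1$ for every $a$. Hence some $r$ satisfies
$$\sum_a\sqrt{f(a)}\,|(Pr-r)(a)|\ge\sum_a\sqrt{f(a)}\ge\kappa/\sqrt2 .$$

Let $w(x)$ be the law of a random map with independent values, in which $a$ takes a step of $P$ with probability $(2+x_a)/3$ and otherwise stays put. Its fixed point is proportional to $f(a)/(2+x_a)$, and so it is at least $f/3$. Also, $(M(\partial_aw)r)(a)=(Pr-r)(a)/3$.

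Mix $w(x)$ with a small multiple of the uniform distribution on $\Phi_G$. Apply Lemma 11 to the coordinates with $(Pr-r)(a)\ne0$, and let the multiple tend to zero. This gives $c^{\rm act}\ge\kappa/(6\sqrt3)\ge\kappa/11$. ∎

For distribution regret, a different parameter appears.

**Theorem 14** *Given a connected undirected graph $G$ with vertex cover number $\tau$, and with $\Lambda=2+\ln(k+1)$,*
$$\sqrt\tau/2\le c^{\rm dist}(\Phi_G)\le9\Lambda^{3/2}\sqrt\tau .$$

**Proof** *Upper bound.* Let $S$ be a minimum vertex cover. For $b\notin S$, let $y_b=\sum_{a\in S}M_{ab}$, a linear function of $w$. All flow into $b$ comes from $S$, so stationarity gives $\pi(b)\ell_b\le y_b$. By Equation 12 and Jensen's inequality,
$$\|\pi M(v)\|_1^2\le4\sum_a\pi(a)\ell_a\chi_a[v]\le4\sum_{a\in S}\chi_a[v]+4\sum_{b\notin S}y_b\chi_b[v].\tag{13}$$

If $u$ is drawn from row $b$ of $M$, then $-\ln M_{bu}$ exceeds $\ln(k+1)+s$ with probability at most $e^{-s}$. Hence $\sum_uM_{bu}\ln^2M_{bu}\le\Lambda^2$, and so $|De_b[v]|\le\Lambda\sqrt{\chi_b[v]}$. It follows that
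$$-D^2(y_be_b)[v]=y_b\chi_b[v]-2Dy_b[v]\,De_b[v]\ge\tfrac12y_b\chi_b[v]-2\Lambda^2\,Dy_b[v]^2/y_b .$$
The Cauchy–Schwarz inequality gives $\sum_{b\notin S}Dy_b[v]^2/y_b\le\sum_{a\in S}\chi_a[v]$. Now let
$$\psi=8\sum_{b\notin S}y_be_b+(4+16\Lambda^2)\sum_{a\in S}e_a .$$
Then $-D^2\psi[v]$ is at least the right side of Equation 13, and Equation 3 follows from the product rule. So $\psi$ is admissible. Since $\sum_by_b\le\tau$, its maximum is at most $19\Lambda^3\tau$, and Lemma 6 applies.

*Lower bound.* Choose a matching $\{a_i^+,a_i^-\}$, $1\le i\le\nu$, with $\nu\ge\tau/2$. For $x\in[-1,1]^\nu$, let $w(x)$ be the law of the following random map. Independently for each $i$, it sends both ends of edge $i$ to $a_i^+$ with probability $(1+x_i)/2$, and otherwise to $a_i^-$. It fixes all unmatched vertices.

Fix $i$ and a certificate $W$. Perturb $w(x)$ by giving weight $\zeta$ to a map that fixes $a_i^+$ and moves every other vertex one step closer to it, and weight $\zeta'$ to the uniform distribution on $\Phi_G$. Call the result $\tilde w(x)$.

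When $\zeta'=0$, edge $i$ is closed and reachable from every vertex, so it carries every stationary distribution. By compactness, $\pi_{\tilde w(x)}(\{a_i^+,a_i^-\})\to1$ as $\zeta'\to0$, uniformly in $x$. Moreover,
$$\|\pi_{\tilde w}M(\partial_i\tilde w)\|_1=(1-\zeta-\zeta')\,\pi_{\tilde w}(\{a_i^+,a_i^-\}).$$
Apply Equation 6, let $\zeta'\to0$, and then let $\zeta\to0$. By the continuity of $W$, the function
$$x_i\mapsto W(w(x))+x_i^2/(2\max W)$$
is concave.

This holds for every $i$. Replacing the coordinates of $x=0$ by random signs, one at a time, gives $W(w(0))\ge\nu/(2\max W)$. Hence $(\max W)^2\ge\nu/2\ge\tau/4$. ∎

On the star with $N$ vertices, $\ln|\Phi_G|$ is of order $N$, so the standard bound is of order $\sqrt{NT}$. Theorem 13 shows that this is the right order for action regret. For distribution regret, Theorem 14 shows that the optimal constant is only $O(\ln^{3/2}N)$.

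## 6. Properties of the Optimal Rate

This section concerns distribution regret on the cube. We first show that no rate lies strictly between zero and $\sqrt T$.

**Proposition 15** *If the elements of Φ have a common fixed point in $\Delta(A)$, then $R_T=0$ for all $T$. Otherwise, $c^{\rm dist}(\Phi)>0$.*

**Proof** Playing a common fixed point makes every regret zero, and $R_T\ge0$ always.

Suppose that there is no common fixed point. If $\pi\in\mathrm{Fix}(w)$ and $\pi M(v)=0$ for all $v\in\Delta_0$, then all the vectors $\pi\phi$ equal $\pi$, which is impossible. Fix a closed ball in $\Delta^\circ$, with center $w_0$ and radius $\delta$. By compactness, there is $\sigma>0$ such that, for every $w$ in the ball and every $\pi\in\mathrm{Fix}(w)$, some unit vector $v\in\Delta_0$ has $\|\pi M(v)\|_1\ge\sigma$.

By Equation 6 and concavity, the Laplacian of any certificate $W$ is at most $-\sigma^2/\max W$ on the ball. The function $W+\sigma^2\|w-w_0\|^2/(2m\max W)$ is thus superharmonic there. Comparing its value at $w_0$ with its boundary values gives $(\max W)^2\ge\sigma^2\delta^2/(2m)$. ∎

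The formulas of Section 5 might suggest that $c(\Phi)$ always has an easily computed approximation. Unless P = NP, it does not.

**Theorem 16** *Given an explicit list $\Phi\subseteq\Phi_{\rm SWAP}$, it is NP-hard to distinguish $c^{\rm dist}(\Phi)\ge1/6$ from $c^{\rm dist}(\Phi)\le N^{-1/7}$.*

**Proof** Take a 3-CNF formula with $n$ variables and $p$ clauses, where $n+p$ is large, and let $\eta=1/(n+p)$. We build a deterministic automaton whose letters are the $2n$ literals and two further symbols, $+$ and $-$. Its states form $A$, and its letters act as the elements of Φ. Thus $M(w)$ describes the automaton reading independent letters with law $w$.

The automaton repeats a cycle that begins with a test.

- For each variable, it reads $s=4n^2$ letters and checks that a literal of that variable appears.
- For each occurrence of a literal in a clause, it reads $2s/\eta^2$ letters. The occurrence is *confirmed* if the opposite literal does not appear.

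The test accepts if all the variable checks succeed and every clause has a confirmed occurrence. Let $B$ be the length of the test.

The cycle ends with a tail of $B/\eta$ positions. After rejection, the tail has one state per position. After acceptance, it has two, which record whether the last letter was $+$. A state consists of a position and a bounded number of flags, so $N=O((n+p)^6)$.

For every $w\in\Delta$, the fixed point $\pi_w$ is unique and gives equal mass to all positions. Let $\alpha(w)$ be the probability of acceptance.

*Case 1: the formula is unsatisfiable.* If the two literals of some variable have total weight below $\eta/s$, then $\alpha(w)\le\eta$. Otherwise, choose the heavier literal of each variable. This assignment violates some clause. Each occurrence in that clause is confirmed with probability at most $(1-\eta/(2s))^{2s/\eta^2}\le\eta$. So in either event $\alpha(w)\le3\eta$.

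For $v\in\Delta_0$, the rows of $M(v)$ vanish on the rejecting tail, and all other rows have $\ell_1$-norm at most $\|v\|_1$. Hence $\|\pi_wM(v)\|_1\le4\eta\|v\|_1$. The entropy of $w$, multiplied by $16\eta^2$, is therefore admissible. Lemma 6 gives $c^{\rm dist}\le8\eta\sqrt{\ln(2n+2)}\le N^{-1/7}$.

*Case 2: the formula is satisfiable.* For $u\in[0,1/2]$, let $w(u)$ give weight $1/(2n)$ to each literal of a satisfying assignment, weight $u$ to $+$, and weight $1/2-u$ to $-$. Then $\alpha(w(u))\ge1-ne^{-2n}\ge3/4$. For $v=\delta_+-\delta_-$, the accepting tail alone gives
$$\|\pi_{w(u)}M(v)\|_1\ge2\alpha(w(u))\,\frac{B/\eta-1}{B/\eta+B}\ge1 .$$

Let $W$ be a certificate. Approximate the segment $w(u)$ by segments in $\Delta^\circ$, and use the continuity of $\pi_w$ and of $W$. Equation 6 then shows that $W(w(u))+u^2/(2\max W)$ is concave. Comparing the midpoint with the endpoints gives $(\max W)^2\ge1/32$. ∎

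Finally, we record an exact expression for $R_T$ at every horizon. It is an instance of the duality between approachability and repeated games with incomplete information [3, 13].

**Proposition 17** *For every $T$,*
$$R_T=\sup\ \sum_{t=1}^T\mathbb E\Big[\min_q\mathbb E\big[\|qM(w_t)-q\|_1\ \big|\ w_0,\dots,w_{t-1}\big]\Big],$$
*where the supremum is over $\Delta$-valued martingales $w_0,\dots,w_T$.*

**Proof** Let $Y_t(w)$ be the value of this martingale problem with $t$ steps, started at $w$. Then $Y_0=0$, and
$$Y_{t+1}(w)=\max_{\mathbb Ew'=w}\ \min_q\ \mathbb E\big[Y_t(w')+\|qM(w')-q\|_1\big].$$
By induction, each $Y_t$ is upper semicontinuous.

We claim that $V_t(X)=\max_w\{Y_t(w)+w\cdot X\}$. This is clear for $t=0$. If it holds for $t$, Equations 1 and 2 give
$$V_{t+1}(X)=\min_q\max_{w'}\{Y_t(w')+w'\cdot X+\|qM(w')-q\|_1\}.$$
The expression in braces is convex in $q$. After randomizing $w'$, we may exchange the minimum and the maximum, which proves the claim for $t+1$. Now take $X=0$. ∎

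In words, minimax Φ-regret is the total error made in predicting the fixed points of a martingale of transformations. Theorem 4 identifies the asymptotic value of this maximum with a minimum over certificates.

## 7. Related Work

We first compare our rates with earlier bounds, and then describe the sources of our methods.

### 7.1 On Bounds for Φ-Regret

The framework comes from Greenwald and Jafari [17] and from [18], and it builds on Blackwell's approachability theory [5]. The fixed-point scheme, with various choices of weights, is analyzed by Cesa-Bianchi and Lugosi [9], Stoltz and Lugosi [27], Blum and Mansour [6], and Gordon, Greenwald, and Marks [16].

Rakhlin, Sridharan, and Tewari [23] bound Φ-regret from above by a sequential complexity of Φ. Like $\ln|\Phi|$, this quantity does not take stationarity into account. Lu, Sun, and Zhang [20] give bounds that interpolate between external, internal, and swap regret.

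Lower bounds are known for particular sets, notably swap regret [6, 11, 19, 22]. Anagnostides *et al.* [1] give one for linear swap regret on a worst-case convex body. Bowling and Zinkevich [7] introduced local swap regret and proved upper bounds for it. Dann *et al.* [12] show that reductions between approachability and regret minimization need not preserve optimal rates.

Dagan *et al.* [11] and Peng and Rubinstein [22] obtain sublinear swap regret at horizons far below $N$, without computing fixed points. Their results complement Theorem 4, which fixes Φ and lets $T$ grow.

### 7.2 On Exact Asymptotics and Universal Algorithms

Srebro, Sridharan, and Tewari [26] show that mirror descent with a suitable regularizer is nearly optimal for online linear optimization. Theorem 4 is a counterpart for Φ-regret. Here the relevant norm varies with the fixed point, and the constant is exact. For external regret, Drenska and Kohn [14] characterize the scaling limit by a partial differential equation.

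The closest antecedents of Equation 4 are in the theory of repeated games with incomplete information. Mertens and Zamir [21] found its one-dimensional, constant-coefficient form. De Meyer [13] derived a multidimensional equation for a class of games in which the informed player's optimal non-revealing strategy is unique, completely mixed, and independent of the prior. He proved convergence provided that this equation has a sufficiently regular solution. We assume no such solution: Lemmas 9 and 10 construct smooth approximate supersolutions.

The argument of Lemma 9 follows the method of relaxed limits of Barles and Souganidis [4]. Smoothing a supersolution by averaging is a familiar technique for Bellman equations, associated in particular with Krylov. Lemma 10 averages multiplicatively, which lets it handle the singular behavior of fixed points at the boundary.

## 8. Summary

In this article, we showed that minimax Φ-regret is $(c(\Phi)+o(1))\sqrt T$, gave a variational formula for $c(\Phi)$, and proved that fixed-point algorithms attain it. We evaluated the constant for several families, and showed that it is hard to approximate in general.

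Three limitations remain. Theorem 4 gives no bound on how large $T$ must be before the limit is approached. For action regret, our converse requires a single closed class, because Lemma 10 cannot average sampling noise across classes. Finally, we do not treat an arbitrary fixed game, whose reward set need not satisfy our symmetry and invariance assumptions. Theorem 5 still supplies upper bounds in the last two settings, but we do not know the exact rates there.

## Appendix A. Proof of Lemma 2

**Proof** (i) By the Markov chain tree theorem [2], $\pi_j(w)(a)$ is proportional to a sum over the spanning trees of class $j$ that are directed toward $a$. Each tree contributes the product of the entries of $M(w)$ along its edges. Thus $\pi_j(w)(a)$ is a ratio of two polynomials in $w$ with nonnegative coefficients and degree less than $N$. Replacing $w$ by $w'$ changes each polynomial by a factor between $\lambda^{-N}$ and $\lambda^N$.

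(ii) In case (A), the hypothesis says that $q$ is itself a fixed point.

In case (D), let $\mathcal E$ be the span of $L\cup\{\mathbf 1\}$, and write $M=M(w)$. The row vector $q(M-I)$ annihilates $\mathcal E$, and $M\mathcal E\subseteq\mathcal E$. By telescoping, $qM^t-q$ annihilates $\mathcal E$ for every $t$.

Let $\pi$ be the Cesàro limit of $qM^t$. Then $\pi\in\mathrm{Fix}(w)$, and $\pi-q$ annihilates $\mathcal E$. Since $(\phi-I)r\in\mathcal E$ for all $\phi\in\Phi$ and $r\in L$, we conclude that $\rho(\pi,r)=\rho(q,r)$. ∎
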